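# Monotone Optimal Estimators for Any Number of Sampled Instances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When data sets are sampled separately, the samples often bound the value of a query without revealing it. Cohen and Kaplan used this partial information to derive a Pareto optimal unbiased estimator for the maximum of $r$ independently sampled values. They conjectured that it is nonnegative and monotone and that it dominates the Horvitz-Thompson estimator. They made a related conjecture for weighted sampling.

We prove the first conjecture for every $r$, and without independence: an explicit formula works for every weight-oblivious sampling distribution under which the maximum has an unbiased estimator. For independent sampling at a common rate, the variance improves by a factor of at least $r$, and this factor is sharp. We also show that on a finite domain, if the sample can reveal the data, then *every* nonnegative function has exactly one monotone Pareto optimal estimator. Finally, we disprove all three parts of the conjecture for weighted sampling.

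## 1. INTRODUCTION

Logs and measurements are often collected in several *instances*, such as days or servers, and only a sample of each instance is kept. A later query may need all the values $v_1,\ldots,v_r$ that one key had in these instances. For example, a distinct count is a sum over keys of a Boolean OR, and the max-dominance norm is a sum over keys of a maximum. Such sums are estimated key by key, so we want single-key estimators that are unbiased, nonnegative, and of low variance.

The Horvitz-Thompson (HT) estimator [8] is positive only when the sample reveals the answer, which becomes rare as $r$ grows. Cohen and Kaplan [5] showed how to use the other outcomes. They order the data vectors and minimize the variance on each vector in turn. The method gives a Pareto optimal estimator when it succeeds, but the order has to be guessed and the estimates can be negative.

Their main result for general $r$ [5, Theorem 4.1] concerns the maximum under independent weight-oblivious sampling. It states that the resulting estimator $\widehat{\max}^{(L)}$ is a linear combination of sorted values, with coefficients defined by a system of equations. They proved nonnegativity, monotonicity, and dominance over HT for $r=2$, checked these properties for $r\le4$ with equal sampling probabilities, and conjectured them in general. For weighted sampling with known seeds, they conjectured that the analogous estimator is monotone, nonnegative, and of finite variance for $r>2$ [5, Section 5.2].

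Cohen [2] later developed a general theory for *coordinated* samples, where all instances share one seed and the outcomes of a data vector are nested. To our knowledge, both conjectures have remained open.

**Contribution:** Our main result, Theorem 4.1, strengthens the theorem of [5] and proves the first conjecture. For any $r$ and any joint distribution of the sampled set $S$, provided that all entries are sampled with positive probability,

$$\widehat{\max}^{(L)}(S)=M_S+\sum_{C\subsetneq S}w(C)\,(M_S-M_C).$$

Here $M_C$ is the largest value in $C$, and the weights $w(C)$ are explicit and nonnegative. The estimator is unbiased, nonnegative, monotone, and Pareto optimal over the nonnegative reals, and it dominates HT. For independent sampling we give a closed form (Theorem 4.2). When the rates are equal, the variance is at most $1/r$ times that of HT, and the worst-case ratio tends to $1/r^2$ as the rate tends to zero (Theorem 4.3).

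We then ask how far these properties extend beyond the maximum. On discrete domains they extend to every function and every sampling scheme that can reveal the data. There is exactly one estimator with all of them, and a greedy algorithm finds it together with the right order (Theorem 3.1).

The second conjecture is false (Theorem 5.1). The estimator proposed for weighted sampling is not monotone and has infinite variance as soon as $r\ge3$. It takes negative values when $r\ge28$. For integer data, Theorem 3.1 supplies a replacement that has all three conjectured properties.

**Overview:** Section 2 sets up the model, and Section 3 treats general functions. Section 4 treats the maximum under weight-oblivious sampling and Section 5 under weighted sampling. Section 6 applies the results to distinct counts. One longer calculation is deferred to the appendix.

## 2. SAMPLING DISPERSED VALUES

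We use the model of [5]. The data is a vector $\mathbf v\in\mathbf V\subseteq\mathbb R_{\ge0}^r$ and the target is $f(\mathbf v)\ge0$. An *outcome* consists of a set $S\subseteq[r]$ of sampled entries, their values, and the random seeds when these are known. We also denote the outcome by $S$, and write $V^*(S)$ for the set of vectors consistent with it. Put $M_C=\max_{i\in C}v_i$ and $M_\emptyset=0$.

Two families of schemes concern us.

- In *weight-oblivious* sampling, $S$ has a distribution $\mu$ that does not depend on $\mathbf v$. The *Poisson* case includes the entries independently, with probabilities $p_i>0$.
- In *PPS sampling with known seeds*, entry $i$ is included when $v_i\ge u_i\tau_i^*$. The thresholds $\tau_i^*$ are fixed, and the seeds $u_i$ are uniform on $(0,1]$ and available to the estimator. The seeds may be independent or coordinated (all equal).

On discrete domains we record the seeds only through $V^*(S)$. This loses nothing: given $V^*(S)$, the law of the seeds is the same for all consistent vectors, so they can be averaged out. Except in Section 5 and the appendix, each vector has finitely many outcomes, each of positive probability.

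### 2.1 Estimators

An estimator $\hat f$ assigns a number to each outcome. It is *unbiased* if $\mathsf E[\hat f\mid\mathbf v]=f(\mathbf v)$ for all $\mathbf v$. It is *monotone* if $V^*(S)\subseteq V^*(S')$ implies $\hat f(S)\ge\hat f(S')$. It *dominates* another estimator if its variance is no larger on any vector. A nonnegative unbiased estimator is *Pareto optimal* if no nonnegative unbiased estimator dominates it with strictly smaller variance on some vector.

### 2.2 Horvitz Thompson estimator

Call an outcome *revealing* if $V^*(S)$ is a single vector, and let $\pi(\mathbf v)$ be the probability of a revealing outcome on data $\mathbf v$. When $\pi>0$, the estimator $\hat f^{(HT)}$ equals $f(\mathbf v)/\pi(\mathbf v)$ on revealing outcomes and $0$ otherwise. Its variance is $f(\mathbf v)^2(1/\pi(\mathbf v)-1)$.

A monotone estimator has a single value $G(\mathbf v)$ on the revealing outcomes of $\mathbf v$, and this is its largest value on data $\mathbf v$. The next lemma uses the argument of [5, Lemma 4.1].

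**LEMMA 2.1.** *If $\pi>0$ and $\hat f$ is unbiased, nonnegative, and monotone, then $f\le G\le f/\pi$, and $\hat f$ dominates $\hat f^{(HT)}$.*

PROOF. On data $\mathbf v$ the estimate lies in $[0,G(\mathbf v)]$ and equals $G(\mathbf v)$ with probability at least $\pi(\mathbf v)$. Taking expectations gives the bounds on $G$. Hence $\mathsf E[\hat f^2\mid\mathbf v]\le G(\mathbf v)f(\mathbf v)\le f(\mathbf v)^2/\pi(\mathbf v)$. □

## 3. PARETO OPTIMAL ESTIMATORS

We start with a sufficient condition for optimality, which is a form of [5, Lemma 3.1].

**LEMMA 3.1.** *Let $\hat f$ be unbiased and let $\ell:\mathbf V\to\{0,1,2,\ldots\}$. Suppose that, for every $\mathbf v$, the estimator is constant on those outcomes of $\mathbf v$ that are consistent with no vector of smaller $\ell$. Then every unbiased estimator that dominates $\hat f$ equals $\hat f$.*

PROOF. Let $\hat f'$ be such an estimator, and use induction on $\ell(\mathbf v)$. The two estimators agree on the outcomes of $\mathbf v$ that are consistent with a vector of smaller $\ell$. By unbiasedness they have the same mean on the remaining outcomes of $\mathbf v$. There $\hat f$ is constant, so $\hat f'$ has a larger second moment unless it equals $\hat f$. □

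For monotone estimators there is also a necessary condition.

**LEMMA 3.2.** *Suppose that $\pi(\mathbf v)\ge\pi_0>0$ for all $\mathbf v$. Every monotone Pareto optimal estimator satisfies*

$$\hat f(S)=\inf_{\mathbf v\in V^*(S)}G(\mathbf v)\qquad\text{for every outcome }S.\tag{1}$$

PROOF. Monotonicity gives "$\le$". Suppose that the right side exceeds the left by $\delta>0$ at some $S$, which is then not revealing. Increase $\hat f(S)$ by $\epsilon=\delta\pi_0/2$. For each $\mathbf v\in V^*(S)$, decrease the estimate on the revealing outcomes of $\mathbf v$ by

$$\epsilon_{\mathbf v}=\epsilon\Pr[S\mid\mathbf v]/\pi(\mathbf v)\le\delta/2.$$

The new estimator is unbiased and nonnegative. Its second moment on $\mathbf v\in V^*(S)$ changes by

$$\epsilon\Pr[S\mid\mathbf v]\,\big(2\hat f(S)-2G(\mathbf v)+\epsilon+\epsilon_{\mathbf v}\big)<0.$$

Other vectors are unaffected. This contradicts Pareto optimality. □

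Call an estimation problem *discrete* if each vector has finitely many outcomes and, for each $\lambda$, only finitely many vectors have $0<f(\mathbf v)\le\lambda$. This covers every function on a finite domain. It also covers the maximum, or any norm, on nonnegative integer vectors.

Algorithm 1 chooses the order as it runs. Its next vector is always the one that needs the smallest estimate.

> **Algorithm 1**
>
> 1. Mark all vectors with $f(\mathbf v)=0$ as processed, and set $G=0$ on them. Fix the estimate $0$ on their outcomes.
> 2. For each unprocessed $\mathbf v$, let $x(\mathbf v)$ be the value that, placed on all unfixed outcomes of $\mathbf v$, makes the expectation on $\mathbf v$ equal to $f(\mathbf v)$.
> 3. Process a vector $\mathbf v$ with minimum $x(\mathbf v)$: set $G(\mathbf v)=x(\mathbf v)$ and fix this estimate on its unfixed outcomes. Return to step 2 while unprocessed vectors remain.

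**THEOREM 3.1.** *Consider a discrete problem with $\pi(\mathbf v)\ge\pi_0>0$ for all $\mathbf v$. Exactly one estimator is unbiased, nonnegative, monotone, and Pareto optimal. It is computed by Algorithm 1, is at most $f(\mathbf v)/\pi(\mathbf v)$ on data $\mathbf v$, and dominates $\hat f^{(HT)}$.*

PROOF. Call $G:\mathbf V\to[0,\infty)$ a *solution* if the estimator defined by (1) is unbiased. That estimator is nonnegative and monotone, so Lemma 2.1 applies to it.

In particular $f\le G\le f/\pi_0$, so $G$ takes finitely many values in each bounded interval, and the infimum in (1) is attained. Let $\ell(\mathbf v)$ count the distinct values of $G$ below $G(\mathbf v)$. Lemma 3.1 shows that the estimator is Pareto optimal. Conversely, by Lemma 3.2, every estimator with the four properties comes from a solution. It remains to show that there is exactly one solution.

*Existence.* The revealing outcomes of an unprocessed vector are unfixed, so $x(\mathbf v)$ is well defined. We maintain the invariant that every $x(\mathbf v)$ is nonnegative and at least as large as every estimate fixed so far. This holds after step 1. Step 3 fixes some outcomes at a value that is at most every $x(\mathbf v)$. This can only increase the remaining $x(\mathbf v)$, so the invariant persists.

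The invariant gives $f(\mathbf v)\le x(\mathbf v)\le f(\mathbf v)/\pi_0$. By discreteness, the minimum in step 3 is attained. Any vector $\mathbf z$ chosen in step 3 before $\mathbf v$ has $0<f(\mathbf z)\le f(\mathbf v)/\pi_0$, so each $\mathbf v$ is processed after finitely many steps.

The assigned values are nondecreasing, and each outcome gets the value of the first processed vector consistent with it. Thus (1) holds. Unbiasedness holds by the definition of $x$.

*Uniqueness.* Let $G\ne G'$ be solutions, with estimators $\hat f$ and $\hat f'$. Among the vectors where they differ, choose $\mathbf v$ to minimize $\lambda=\min\{G(\mathbf v),G'(\mathbf v)\}$. Say $G(\mathbf v)=\lambda<G'(\mathbf v)$.

The functions $\min\{G,\lambda\}$ and $\min\{G',\lambda\}$ agree everywhere. So on every outcome $S$ of $\mathbf v$,

$$\hat f(S)=\min\{\hat f(S),\lambda\}=\min\{\hat f'(S),\lambda\}\le\hat f'(S).$$

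The inequality is strict on revealing outcomes. The two estimators therefore cannot both be unbiased on $\mathbf v$. □

By uniqueness, the estimator inherits every symmetry of the problem.

The theorem applies to PPS sampling of integer data with known seeds, independent or coordinated, because the data is revealed whenever $u_i\tau_i^*\le1$ for all $i$. The assumption on $\pi$ cannot simply be dropped. With unknown seeds, even the OR of two bits may have no nonnegative unbiased estimator [5, Theorem 6.1].

## 4. WEIGHT-OBLIVIOUS SAMPLING

Let $S$ have an arbitrary distribution $\mu$ with $\pi=\mu([r])>0$. This condition is necessary for unbiased estimation of the maximum. If it fails, the expectation of any estimator on $\{0,1\}^r$ is a multilinear polynomial of degree less than $r$, whereas OR has degree $r$.

For $C\subsetneq[r]$ define, in order of increasing size,

$$w(C)=\frac{\mu(C)}{\Pr[S\supsetneq C]}\Big(1+\sum_{B\subsetneq C}w(B)\Big),\qquad A(C)=1+\sum_{B\subseteq C}w(B).\tag{2}$$

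The denominators are at least $\pi$, and all the weights are nonnegative.

**LEMMA 4.1.** *For every real function $F$ on the subsets of $[r]$,*

$$\mathsf E\Big[F(S)+\sum_{C\subsetneq S}w(C)\big(F(S)-F(C)\big)\Big]=F([r]).$$

PROOF. The left side is linear in $F$. For $C\ne[r]$ the coefficient of $F(C)$ is

$$\mu(C)\Big(1+\sum_{B\subsetneq C}w(B)\Big)-w(C)\Pr[S\supsetneq C]=0.$$

Taking $F\equiv1$ shows that the coefficient of $F([r])$ is $1$. □

### 4.1 Estimator $\widehat{\max}^{(L)}$

We recall the definition from [5]. Let $L(\mathbf v)$ be the number of entries below $\max(\mathbf v)$. The vectors are ordered by $\ell(\mathbf 0)=0$ and $\ell(\mathbf v)=1+L(\mathbf v)$ for $\mathbf v\neq\mathbf 0$. The *determining vector* $\phi(S)$ keeps the sampled values and sets every other entry to $M_S$. The estimator $\widehat{\max}^{(L)}$ is the unbiased estimator that depends only on $\phi(S)$. This definition makes sense for any $\mu$.

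**THEOREM 4.1.** *Let $r\ge1$, let $\mu([r])>0$, and let $\mathbf V=D^r$, where $\{0\}\subsetneq D\subseteq\mathbb R_{\ge0}$. The estimator $\widehat{\max}^{(L)}$ exists, is unique, and equals*

$$\widehat{\max}^{(L)}(S)=M_S+\sum_{C\subsetneq S}w(C)\,(M_S-M_C).\tag{3}$$

*It is nonnegative, monotone, and Pareto optimal, and it dominates $\widehat{\max}^{(HT)}$. If $D$ has finitely many elements in each bounded interval, it is the only monotone Pareto optimal estimator.*

PROOF. Let $\hat f$ be the right side of (3). It is unbiased by Lemma 4.1 with $F(C)=M_C$, and all its terms are nonnegative.

If $V^*(S)\subseteq V^*(S')$, then $S'\subseteq S$ and the sampled values agree on $S'$. Passing from $S'$ to $S$ decreases no term of (3) and adds nonnegative terms. So $\hat f$ is monotone, and Lemma 2.1 gives dominance over HT.

Now evaluate (3) on the outcome in which all entries of $\phi(S)$ are sampled. Every $C$ that is not a proper subset of $S$ has maximum $M_S$ in $\phi(S)$, so its term vanishes. The other terms are those of $\hat f(S)$. Hence $\hat f(S)=G(\phi(S))$.

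We claim that every outcome $S$ of $\mathbf v$ has either $\phi(S)=\mathbf v$ or $\ell(\phi(S))<\ell(\mathbf v)$. This is clear when $M_S=0$. Otherwise, $L(\phi(S))$ and $L(\mathbf v)$ are the sizes of the two sides of

$$\{i\in S:v_i<M_S\}\subseteq\{i:v_i<\max(\mathbf v)\}.$$

Equality forces $M_S=\max(\mathbf v)$ and forces all smaller entries to be sampled. Then $\phi(S)=\mathbf v$, proving the claim.

Since $\phi(S)=\mathbf v$ has probability at least $\pi$, induction on $\ell$ shows that at most one function of $\phi(S)$ is unbiased. Thus $\hat f=\widehat{\max}^{(L)}$. The claim also verifies the hypothesis of Lemma 3.1, which gives Pareto optimality. The last statement follows from Theorem 3.1. □

**Coefficients.** Relabel the entries so that $\phi_1\ge\cdots\ge\phi_r$. Collecting terms in (3) gives $\widehat{\max}^{(L)}=\sum_i\alpha_i\phi_i$, where

$$\alpha_1=A(\{2,\ldots,r\}),\qquad\alpha_i=-\sum_{C:\,\min C=i}w(C)\le0\quad(i\ge2).$$

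The $h$th prefix sum is $A(\{h+1,\ldots,r\})$. This recovers the linear form and the symmetry statement of [5, Theorem 4.1], now with the signs determined.

If $\mu(C)$ depends only on $|C|$, so does $w(C)$, and (2) gives all coefficients in $O(r^2)$ operations. This extends [5, Theorem 4.2] to all exchangeable distributions.

Since $M_S-M_C=\int_0^{M_S}\mathbf 1[M_C<t]\,dt$, we can also write

$$\widehat{\max}^{(L)}(S)=\int_0^{M_S}A(\{i\in S:v_i<t\})\,dt.\tag{4}$$

**Other functions.** For any $f\ge0$ on $D^r$, take $F(C)$ in Lemma 4.1 to be the infimum of $f$ over the vectors that agree with $\mathbf v$ on $C$. The first two paragraphs of the proof above give an explicit unbiased, nonnegative, monotone estimator that dominates HT. We do not claim that it is Pareto optimal in general.

### 4.2 Poisson sampling

Put $q_i=1-p_i$, with the convention $0^0=1$.

**THEOREM 4.2.** *Under Poisson sampling, for every $Z\subsetneq[r]$,*

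$$A(Z)=\sum_{n\ge0}\ \prod_{i\notin Z}q_i^{\,n}\ \prod_{i\in Z}\frac{1-q_i^{\,n+1}}{p_i}.\tag{5}$$

PROOF. By (2), $w(C)=\rho(C)A(C)$, where $\rho(C)=\mu(C)/\Pr[S\supseteq C]=\prod_{i\notin C}q_i<1$. So $A$ is the unique solution of the triangular system

$$A(Z)=1+\sum_{C\subseteq Z}\rho(C)A(C).$$

Let $a_n(Z)$ be the $n$th term of (5). Then $a_0=1$, and

$$\sum_{C\subseteq Z}\rho(C)a_n(C)=\prod_{i\notin Z}q_i^{n+1}\prod_{i\in Z}\Big(q_i^{n+1}+\frac{1-q_i^{n+1}}{p_i}\Big)=a_{n+1}(Z).$$

The series converges geometrically, so its sum solves the system. □

Let $p_*=\min_ip_i$. The tail of (5) after $N$ terms is at most $(1-p_*)^Np_*^{-r}$, and $A\ge1$. By (4), the estimate can be computed to relative error $\epsilon$ with a number of operations polynomial in $r$, $1/p_*$, and $\log(1/\epsilon)$. In comparison, the system in [5] has exponentially many unknowns when the $p_i$ are distinct.

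**Variance.** The closed form also measures the gain over HT.

**THEOREM 4.3.** *Let $p_1=\cdots=p_r=p<1$. For every $\mathbf v$,*

$$\operatorname{Var}\big[\widehat{\max}^{(L)}\mid\mathbf v\big]\le\frac1r\operatorname{Var}\big[\widehat{\max}^{(HT)}\mid\mathbf v\big].$$

*The largest ratio of the two variances, over $\mathbf v\ne\mathbf 0$, tends to $1/r$ as $p\to1$ and to $1/r^2$ as $p\to0$.*

PROOF. Put $q=1-p$ and $\theta=q/p$. For nonempty $B\subseteq[r]$, let $Y_B$ be the estimate on the indicator vector of $B$. It equals $A(S\setminus B)$ if $S$ meets $B$, and $0$ otherwise.

By (4), the estimate on $\mathbf v$ is $\int_0^{\max(\mathbf v)}Y_{\{i:\,v_i\ge t\}}\,dt$. By Minkowski's inequality, its variance is at most $\max(\mathbf v)^2\max_B\operatorname{Var}Y_B$. The HT variance is $\max(\mathbf v)^2(p^{-r}-1)$. So the largest ratio is attained on an indicator vector.

Let $b=|B|$. By (5),

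$$Y_B=\mathbf 1[S\cap B\ne\emptyset]\sum_{n\ge0}q^{bn}\prod_{i\notin B}\Big(1+(1-q^n)\frac{\mathbf 1[i\in S]-p}{p}\Big).$$

The variables $(\mathbf 1[i\in S]-p)/p$ are independent, with mean $0$ and variance $\theta$. Squaring and taking expectations gives

$$\mathsf E\,Y_B^2=\frac{\mathsf E\,(1+\theta XX')^{r-b}}{1-q^b},\tag{6}$$

where $X$ and $X'$ are independent copies of $1-q^N$, and $N$ is geometric with $\Pr[N\ge n]=q^{bn}$. As $b$ increases, $N$ decreases stochastically, the exponent decreases, and the denominator increases. So (6) is largest at $b=1$.

For $b=1$, we obtain $X$ by rounding a uniform variable on $[0,1]$ down to the grid $\{1-q^n\}_{n\ge0}$. Also $X'\le1$, and $X'=0$ with probability $p$. Therefore

$$\mathsf E\,Y_B^2\le\frac1p\Big(p+q\int_0^1(1+\theta u)^{r-1}du\Big)=1+\frac{p^{-r}-1}{r}.$$

Since $\mathsf E\,Y_B=1$, this proves the inequality.

For $b=1$, (6) also gives $\operatorname{Var}Y_B\ge\theta$, while $p^{-r}-1\sim r\theta$ as $p\to1$. As $p\to0$, the variables $X$ and $X'$ converge to independent uniform variables, so

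$$p^r\,\mathsf E\,Y_B^2=\mathsf E\,(p+qXX')^{r-1}\to1/r^2.$$

These give the two limits. □

## 5. POISSON: WEIGHTED, KNOWN SEEDS

We turn to PPS sampling of real values with independent seeds. To refute the second conjecture, it suffices to take $\tau_i^*=1$ for all $i$ and data in $[0,1)^r$.

The determining vector of [5, Section 5.2] is

$$\phi(S)_i=\min\{M_S,\max\{v_i,u_i\}\}.$$

The estimator $\widehat{\max}^{(L)}$ defined there is unbiased and has the form $g(\phi(S))$, with $g(\mathbf 0)=0$. We use only these facts and Borel measurability of $g$.

**THEOREM 5.1.** *Every unbiased estimator of the maximum of this form has the following properties.*

1. *If $r\ge3$, it is not monotone.*
2. *If $r\ge3$, its variance is infinite on $(m,0,\ldots,0)$ for every $0<m<1$.*
3. *If $r\ge28$, it is negative with positive probability on some data.*

The HT estimator for this scheme in [5] has finite variance, so dominance fails as well.

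We first compute certain averages of $g$. For $\mathbf v$ with maximum $m>0$, put

$$W(\mathbf v)=\mathsf E\,g(\psi),\qquad\psi_i=\min\{m,\max\{v_i,u_i\}\}.$$

This is the expected estimate given that a specified maximal entry is sampled, so the expectation converges absolutely. Put $W(\mathbf 0)=0$. Write $\mathbf v\wedge y$ for the vector $\mathbf v$ with its entries capped at $y$, and define

$$\lambda_j(x)=\frac{x}{1-(1-x)^j},\qquad\lambda_j(0)=\frac1j.$$

**LEMMA 5.1.** *Relabel the entries so that $m=v_1\ge\cdots\ge v_r$. Then*

$$W(\mathbf v)=1-\frac{1-m}{m}\sum_{j=2}^r v_j\lambda_j(v_j)\prod_{i=2}^{j-1}\big(1-\lambda_i(v_i)\big).\tag{7}$$

PROOF. Given that $k$ is the first sampled index, the expected estimate is $W(\mathbf v\wedge v_k)$. Define $R_{r+1}=0$ and

$$R_j=v_jW(\mathbf v\wedge v_j)+(1-v_j)R_{j+1}.$$

Unbiasedness on the vector $\mathbf v\wedge v_j$ reads

$$v_j=\big(1-(1-v_j)^j\big)W(\mathbf v\wedge v_j)+(1-v_j)^jR_{j+1}.$$

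Eliminating $W$ gives $R_j=\lambda_j(v_j)v_j+(1-\lambda_j(v_j))R_{j+1}$. This also holds when $v_j=0$, since both sides vanish. So $R_2$ is the sum in (7). The unbiasedness equation for $j=1$ is $m=mW(\mathbf v)+(1-m)R_2$. □

The sum in (7) lies in $[0,m]$, so $0\le W\le1$. Unbiasedness also gives directly

$$g(y,\ldots,y)=\lambda_r(y),\qquad W(y,\ldots,y,0)=\lambda_{r-1}(y).$$

PROOF OF THEOREM 5.1. *Part 1.* Suppose that the estimator is monotone. If all entries of $\mathbf v$ are positive, the revealing outcome has estimate $g(\mathbf v)$. Hence $g(\mathbf v)\ge g(\phi(S))$ for every outcome $S$ of $\mathbf v$. We use two such outcomes:

- If only a maximal entry $m$ is sampled and the other seeds exceed $m$, we get $g(\mathbf v)\ge\lambda_r(m)$.
- If exactly the entries of value at most $y$ are sampled, where $y$ is an entry of $\mathbf v$, we get $g(\mathbf v)\ge g(\mathbf v\wedge y)$.

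Take $\mathbf v=(m,y,\ldots,y,z)$ with $0<z\le y<m<1$. Since $r\ge3$, the value $y$ is an entry. We have $g(\psi)\ge\lambda_r(m)$ always, and $\psi=\mathbf v$ with probability $y^{r-2}z$. Thus

$$W(\mathbf v)-\lambda_r(m)\ge y^{r-2}z\,\big(g(y,\ldots,y,z)-\lambda_r(m)\big).$$

As $m\to1$, both $W(\mathbf v)$ and $\lambda_r(m)$ tend to $1$. So $g(y,\ldots,y,z)\le1$. It follows that

$$\lambda_{r-1}(y)=W(y,\ldots,y,0)=(1-y)\lambda_r(y)+\int_0^yg(y,\ldots,y,z)\,dz\le\lambda_r(y)+y.$$

Letting $y\to0$ gives $1/(r-1)\le1/r$, a contradiction.

*Part 2.* For $s,t\in(0,m]$ let

$$h(s,t)=\mathsf E\,g\big(m,s,t,\min\{m,u_4\},\ldots,\min\{m,u_r\}\big).$$

If the variance on $(m,0,\ldots,0)$ is finite, then $h$ is square integrable on $(0,m)^2$ by Jensen's inequality.

Write $\omega(y,z)=W(m,y,z,0,\ldots,0)$ for $y,z<m$, and put

$$\Delta(y,z)=\omega(y,z)-\omega(y,0)-\omega(0,z)+\omega(0,0).$$

The four terms cancel unless $u_2<y$ and $u_3<z$. Hence

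$$\Delta(y,z)=\int_0^y\!\!\int_0^z\big(h(y,z)-h(y,t)-h(s,z)+h(s,t)\big)\,dt\,ds.$$

Integrate over $Q=(0,\epsilon)^2$. By Cauchy-Schwarz, as $\epsilon\to0$,

$$\iint_Q|\Delta|\le4\epsilon^2\iint_Q|h|\le4\epsilon^3\Big(\iint_Qh^2\Big)^{1/2}=o(\epsilon^3).$$

On the other hand, for $0\le y,z<\epsilon$, the sum in (7) is $\frac12\max\{y,z\}+\frac16\min\{y,z\}+O(\epsilon^2)$. So

$$\Delta(y,z)=\frac{1-m}{3m}\min\{y,z\}+O(\epsilon^2).$$

Its integral over $Q$ is $\frac{1-m}{9m}\epsilon^3+O(\epsilon^4)$, a contradiction.

*Part 3* is proved in Appendix A. □

For integer data, Theorem 3.1 gives a Pareto optimal estimator of the maximum that is monotone, nonnegative, and of finite variance, for all $r$ and all thresholds. Its dominance guarantee is against the HT estimator of Section 2.2. For PPS sampling, [5] uses a stronger HT estimator, and we make no comparison with that one.

## 6. APPLICATION TO SUM AGGREGATES

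Consider counting the distinct keys in $r$ sets. Set $i$ retains its key $\kappa$ when a known seed $u_i(\kappa)$ is at most $p_i$. Membership of $\kappa$ in set $i$ is then known exactly when $u_i(\kappa)\le p_i$. As observed in [5], this is weight-oblivious sampling of the membership vector.

Summing (3) over the sampled keys gives a nonnegative unbiased distinct count. This holds for any dependence between the seeds of a key, as long as they can all be below their thresholds together.

If all seeds are independent and the rates are equal, the variances of the keys add. By Theorem 4.3, the variance of the count is then at most $1/r$ times that of HT. As the rate tends to zero, it is at most $(1+o(1))/r^2$ times that of HT.

## Related work

The model, the order-based method, and the estimator $\widehat{\max}^{(L)}$ are due to Cohen and Kaplan [5]. Their later paper [6] characterizes the functions that can be estimated from coordinated samples.

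The closest predecessor of Theorem 3.1 is Cohen's L\* estimator [2], introduced as the unique monotone admissible estimator when outcomes are nested. That work includes continuous domains and competitive bounds, which are refined in [4]. Theorem 3.1 removes the nesting assumption on discrete domains. For independent samples, Cohen [3] derives monotone estimators of $|v_1-v_2|^p$ over two instances.

Algorithm 1 is the progressive filling procedure for max-min fair rates [1], with outcomes in the role of flows and data vectors in the role of links. The induction in Lemma 3.1 is in the spirit of stepwise admissibility arguments [7]. When $\mu$ is supported on a chain, Lemma 4.1 reduces to the telescoping identity behind L\* and behind randomized debiasing [9, 10].

## Conclusion

Both conjectures of [5] on the maximum are now settled. The weight-oblivious estimator has all the conjectured properties, under any joint sampling distribution that allows unbiased estimation. On discrete domains with revealing outcomes, monotonicity and Pareto optimality single out one estimator for every function. The weighted conjecture fails.

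Two questions remain. We do not know whether the uniqueness statement of Theorem 4.1 extends to all real values. We also do not know whether real-valued PPS samples of $r\ge3$ independent instances admit some other monotone Pareto optimal estimator of the maximum with finite variance.

## REFERENCES

[1] D. Bertsekas and R. Gallager. *Data Networks*. Prentice Hall, 2nd edition, 1992.

[2] E. Cohen. Estimation for monotone sampling: Competitiveness and customization. In *PODC*, 2014. arXiv:1212.0243.

[3] E. Cohen. Distance queries from sampled data: Accurate and efficient. In *KDD*, 2014. arXiv:1203.4903.

[4] E. Cohen. Variance competitiveness for monotone estimation: Tightening the bounds. arXiv:1406.6490, 2014.

[5] E. Cohen and H. Kaplan. Get the most out of your sample: Optimal unbiased estimators using partial information. In *PODS*, 2011. Full version: arXiv:1109.1325.

[6] E. Cohen and H. Kaplan. What you can do with coordinated samples. In *RANDOM*, 2013. arXiv:1206.5637.

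[7] F. C. Hsuan. A stepwise Bayesian procedure. *Ann. Statist.*, 7(4):860–868, 1979.

[8] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 47:663–685, 1952.

[9] D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*, 17(4):301–315, 2011.

[10] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63(5):1026–1043, 2015.

# APPENDIX

## A. NEGATIVE ESTIMATES UNDER PPS SAMPLING

We prove part 3 of Theorem 5.1. Fix $r\ge28$ and put $k=26$. On data $\mathbf v\in(0,1)^r$, the estimate equals $g(\mathbf v)$ with positive probability. So it suffices to derive a contradiction from the assumption that $g\ge0$ on $(0,1)^r$.

**Recovering $g$ from $W$.** Fix $m\in(0,1)$. Extend each function $h$ on $(0,m]$ to $(0,1]$ by the constant $h(m)$. For $0<x\le m$ define

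$$(Kh)(x)=xh(x)+\int_x^1h(t)\,dt,\qquad J_xh=\frac{h(x)}x-\int_x^1\frac{h(t)}{t^2}\,dt.$$

The second expression is the L\* formula of [2]. Exchanging the order of integration gives $\int_x^1(Kh)(t)t^{-2}dt=x^{-1}\int_x^1h$, and therefore $J_xKh=h(x)$.

The functional $J_x$ is a finite signed measure on $[x,m]$. The functional $J_m$ is evaluation at $m$, and

$$J_x1=1,\qquad J_x\mathbf 1[\,\cdot<t\,]=\mathbf 1[x<t]/t\quad(0<t\le m).\tag{8}$$

By definition, $W(m,\cdot)$ is obtained from $g(m,\cdot)$ by applying $K$ in each coordinate. Since $g\ge0$ and $W$ is bounded, Fubini's theorem gives

$$g(m,x_2,\ldots,x_r)=(J_{x_2}\otimes\cdots\otimes J_{x_r})\,W(m,\cdot).\tag{9}$$

**Sending one entry to zero.** Put $N=r-1$. Let $0<z<y<m$, and let $\mathbf v_z$ consist of $N-k\ge1$ copies of $m$, then $k$ copies of $y$, and finally $z$.

For $\mathbf x\in[y,m]^k$, let $a_1\ge\cdots\ge a_N$ be the sorted entries of $(m,\ldots,m,\mathbf x)\in\mathbb R^N$, and define

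$$H(\mathbf x)=\prod_{j=2}^N\big(1-\lambda_j(a_j)\big)>0.$$

By (7), for $t\le y$,

$$W(m,\ldots,m,\mathbf x,t)=W(m,\ldots,m,\mathbf x,0)-\frac{1-m}{m}H(\mathbf x)\,t\lambda_r(t).$$

Apply $J_z$ in the variable $t$, using $\lambda_r(t)=1/r+O(t)$. For fixed $m$ and $y$, the result is $\frac{1-m}{rm}H(\mathbf x)\ln(1/z)+O(1)$ as $z\to0$, uniformly in $\mathbf x$. By (9),

$$g(\mathbf v_z)=\frac{1-m}{rm}\,\big(J_y^{\otimes k}H\big)\ln\frac1z+O(1).$$

It remains to find $y<m$ with $J_y^{\otimes k}H<0$.

**Expanding $H$.** Let

$$\eta_n(t)=\frac{n}{(1-t)\big(1-(1-t)^n\big)}.$$

We have $1-\lambda_j=\zeta_j/\zeta_{j-1}$, where $\zeta_j(t)=(1-t)^j/(1-(1-t)^j)$, and $(\ln\zeta_j)'=-\eta_j$. With $Z(t)=|\{i:x_i<t\}|$, summing over $j$ gives

$$\frac{H(\mathbf x)}{H(m,\ldots,m)}=\exp\int_0^m\big(\eta_N(t)-\eta_{N-Z(t)}(t)\big)\,dt.$$

Let $\delta\eta_n=\eta_{n-1}-\eta_n$ and $c_j=-\delta^j\eta_N$. Newton's formula gives $\eta_N-\eta_{N-Z}=\sum_{j\ge1}\binom Zjc_j$. So the exponent equals

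$$\sum_{\emptyset\ne Y\subseteq[k]}\int_0^mc_{|Y|}(t)\prod_{i\in Y}\mathbf 1[x_i<t]\,dt.\tag{10}$$

Let $\beta(s)=s/(e^s-1)=\sum_jB_js^j/j!$ be the generating function of the Bernoulli numbers. With $a=-\ln(1-t)$, we have $\eta_n=\beta(-na)/((1-t)a)$. A $j$th difference of $\beta$ with step $a$, taken at $-Na$, is $a^j(B_j+O(a))$. Hence, as $t\to0$,

$$c_j(t)=-t^{j-1}\big(B_j+O(t)\big)\qquad(1\le j\le k).\tag{11}$$

Fix $\gamma>0$, put $y=e^{-\gamma}m$, and let $m\to0$. Expand the exponential of (10) and apply $J_y^{\otimes k}$. By (8), a sequence $(Y_1,\ldots,Y_n)$ of nonempty sets contributes

$$\frac1{n!}\int_{[y,m]^n}\ \prod_{l=1}^nc_{|Y_l|}(t_l)\prod_{i\in\bigcup_lY_l}\frac1{\min\{t_l:i\in Y_l\}}\ dt_1\cdots dt_n.$$

By (11), for a constant $C$ depending only on $r$, this is at most

$$\frac{C^n}{n!}\,e^{k\gamma}\,m^{\sum_l|Y_l|-|\bigcup_lY_l|}$$

in absolute value. There are at most $2^{kn}$ sequences of length $n$. So the series converges absolutely, and the sequences with overlapping sets contribute $O(m)$ in total.

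For disjoint sets the integral factors and tends to $\prod_l(-\gamma B_{|Y_l|})$. The number of disjoint sequences with sizes $j_1,\ldots,j_n$ is $k!/\big(j_1!\cdots j_n!\,(k-\sum_lj_l)!\big)$. Therefore

$$\lim_{m\to0}\frac{J_y^{\otimes k}H}{H(m,\ldots,m)}=k!\,[s^k]\exp\big(s+\gamma(1-\beta(s))\big).\tag{12}$$

**The sign.** Take $\gamma=2\cdot10^{-6}$. Since $e^s\beta(s)=\beta(s)+s$ and $B_{26}=8553103/6$, the terms of (12) of degree at most one in $\gamma$ sum to

$$1+\gamma(1-B_{26})<-1.85.$$

We bound the remaining terms by evaluating a majorant series at $s=6<2\pi$. We have

$$\sum_{j\ge1}|B_j|\,6^j/j!=4-3\cot3<26.$$

So the remaining terms sum in absolute value to at most

$$\frac{26!\,e^6}{6^{26}}\,\big(e^{26\gamma}-1-26\gamma\big)<10^9\cdot1.4\cdot10^{-9}=1.4.$$

The limit (12) is therefore negative. For small enough $m$ we have $J_y^{\otimes k}H<0$, and then $g(\mathbf v_z)\to-\infty$ as $z\to0$. This contradicts $g\ge0$. □
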